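# The Bayes risk of high-dimensional linear regression with missing values and arbitrarily dependent bounded covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Debiased averaged stochastic gradient descent handles missing covariates without a model of their distribution. We determine how much better an ideal method, which knows this distribution, can do. We consider $d$ bounded covariates with arbitrary dependence, entries deleted independently, Gaussian noise, and the excess risk averaged over an isotropic Gaussian parameter. Suppose that the signal-to-noise ratio is bounded above, and that the observation probabilities and the eigenvalues of the second-moment matrix are bounded below. We prove that no estimator improves by a relative amount larger than $O(d^{-1/2})$ on weighted ridge regression after conditional-mean imputation, whose risk is explicit. This lower bound holds for each such design and every sample size, and an example shows that the order $d^{-1/2}$ is optimal. As a consequence, we obtain the asymptotically exact exchange rate between incomplete and complete observations.

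## 1 Introduction

There are two broad ways to fit a regression when covariates are missing. One fills in the gaps crudely and corrects the resulting bias. The other models the covariates and works with the likelihood of the observed data.

The second approach can use three extra sources of information: the relations among the covariates, the shape of the imputation error, and what the response reveals about the missing entries. To know what the first approach gives up, one needs a lower bound that applies to the design at hand and has the right constant.

**Context.** We study the linear model
$$y_i=X_{i:}^T\beta^\star+\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$
where the $j$-th of $d$ covariates is observed with probability $p_j$ and the noise has variance $\sigma^2$. Sportisse, Boyer, Dieuleveut and Josse [1] propose a debiased averaged stochastic gradient descent (SGD) for this model. For $\|X_{i:}\|\le\gamma$ and $p_m=\min_jp_j$, they state an excess risk bound whose variance term is of order
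$$\frac d{2n}\left(\frac{\sigma^2}{p_m^2}+\frac{(2+5p_m)(1-p_m)}{p_m^3}\gamma^2\|\beta^\star\|^2\right). \tag{2}$$
We quote (2) for comparison and do not use it in any proof.

Section 4.4 of [1] asks whether 200 rows with half of their entries observed are preferable to 100 complete rows. Its authors lean towards the complete rows, but caution that they are only comparing upper bounds. A factor of two is at stake, so rates up to constants cannot settle the question.

**Related works.** Minimax lower bounds for this model were proved by Loh and Wainwright [2], Wang et al. [3], and Risebrow and Berrett [4]. They concern the worst design in a class and hold up to constants. Chandrasekher, El Alaoui and Montanari [5] show that conditional-mean imputation attains such rates in sparse regression. Weighted least squares on imputed rows goes back to Dagenais [6], is reviewed by Little [7], and is analyzed with linear imputation in [4]. In fixed dimension it is generally less efficient than maximum likelihood.

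For designs with independent entries, the replica method gives predictions of the exact Bayes risk. See Krzakala, Mézard and Zdeborová [8] for a noisily observed design, and Verchand and Montanari [9] for logistic regression with missing values. We know of no earlier lower bound with a sharp constant under arbitrary dependence.

Our proof uses several known ideas. The pinning lemma of Montanari [10] and Raghavendra and Tan [11] says that revealing random coordinates decorrelates the others. We combine this principle with the square-root bound on the total influence of a monotone function [12]. Reeves [13] proves conditional central limit theorems for Gaussian projections, and Gaussian integration by parts serves a related purpose in [14]. The leave-one-out step follows Mourtada and Rosasco [15].

**Contributions.** We assume bounded coordinates, Gaussian noise and an isotropic Gaussian prior on $\beta^\star$.

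- We prove a lower bound for all estimators, for each design and each $n$, when entries are deleted independently (Theorem 5). It matches the risk of an explicit estimator up to a factor $1-O(d^{-1/2})$. The implied constant depends only on the signal-to-noise ratio, $p_m$ and the smallest eigenvalue of the second-moment matrix. Of the three sources of information above, only the first matters in this regime, and only through conditional means and variances.
- We construct a design on which the order $d^{-1/2}$ is attained. The same design shows that the result fails for general masks that are missing completely at random (Theorem 6).
- We deduce the large-sample value of an incomplete row (Corollary 7). In high dimension, the suggestion of [1] is correct when conditional means are linear. It can fail otherwise: on one simple design, the 200 incomplete rows win exactly when the signal-to-noise ratio is below $2/3$.

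## 2 Problem setting

We drop the index $i$ when discussing a generic row. The rows $(X,D,\epsilon)$ are i.i.d., and $X$, $D$, $\epsilon$, $\beta^\star$ are mutually independent. We assume the following.

- The law of $X$, called the design, is any distribution on $[-1,1]^d$. We write $H=\mathbb E[XX^T]$.
- The mask $D$ has independent entries $D_j\sim\mathrm{Bernoulli}(p_j)$ with $p_j\in(0,1]$. The observed set is $S=\{j:D_j=1\}$.
- We have $\epsilon\sim\mathcal N(0,\sigma^2)$ and $\beta^\star\sim\mathcal N(0,\rho I)$, where $\rho=r^2/d$ and $\sigma,r>0$.

For each row, the learner sees $(S,X_S,y)$. Set
$$\zeta=\frac{r^2}{\sigma^2},\qquad \kappa=\Big(\sum_{j=1}^d\frac{1-p_j}{p_j}\Big)^{1/2}\le\sqrt{\frac d{p_m}}.$$
We call $\zeta$ the signal-to-noise ratio.

As in [1], the risk is $R(\beta)=\frac12\mathbb E_{X,y}(X^T\beta-y)^2$ on a new complete row. Thus $R(\beta)-R(\beta^\star)=\frac12\|\beta-\beta^\star\|_H^2$, where $\|a\|_H^2=a^THa$. We want to bound from below the Bayes risk
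$$\mathcal B_n=\inf_{\tilde\beta}\ \mathbb E\big[R(\tilde\beta)-R(\beta^\star)\big].$$
The infimum is over all estimators, including those that know the design, the $p_j$, $\sigma$ and $r$. It is attained by the posterior mean $\beta_n^B$.

We write $\preccurlyeq$ for the semidefinite order, $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.

## 3 Weighted ridge regression with missing values

Let $\mathcal F=\sigma(S,X_S)$. Define the imputed row, its error, an effective noise variance and an information matrix by
$$m=\mathbb E[X|\mathcal F],\qquad W=X-m,\qquad v=\sigma^2+\rho\,\mathbb E\big[\|W\|^2\big|\mathcal F\big],\qquad J=\mathbb E\Big[\frac{mm^T}v\Big].$$
Note that $\|m\|^2\le d$, $\sigma^2\le v\le\sigma^2+r^2$ and $J\preccurlyeq H/\sigma^2$. The imputation does not use the response.

> **Algorithm 1.** Weighted ridge regression on imputed rows.
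>
> Initialize $A_0=\rho^{-1}I$.
>
> For $i=1,\dots,n$, compute $m_i$ and $v_i$, and set $A_i=A_{i-1}+m_im_i^T/v_i$.
>
> Return $\hat\beta_n=A_n^{-1}\sum_{i\le n}m_iy_i/v_i$.

**Lemma 1.** *The expected excess risk of Algorithm 1 is $\mathcal R_n=\frac12\mathbb E\operatorname{tr}(HA_n^{-1})$.*

Lemma 1 is proved in Appendix S1.1.

**Remark 1 (Role of the algorithm).** Algorithm 1 makes one pass over the data, but it needs the design to compute $m_i$ and $v_i$. We use it to show that the lower bound is attained. The lower bound itself applies whether or not the design is known.

## 4 Theoretical results

### 4.1 Technical results

In this subsection and in the appendices we take $\sigma=1$, by dividing $y$ and $\beta^\star$ by $\sigma$. Then $\rho d=\zeta$.

Let $\mathcal G=\sigma(S,X_S,\beta^\star,y)$ and write $\langle\cdot\rangle=\mathbb E[\,\cdot\,|\mathcal G]$. Define
$$z=y-m^T\beta^\star,\qquad u=\langle\epsilon\rangle,\qquad s=\langle X\epsilon\rangle,\qquad \psi=\frac{mz}v.$$
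Given $\mathcal F$ and $\beta^\star=\beta$, the response has density $\mathbb E[\varphi(y-X^T\beta)|\mathcal F]$, where $\varphi$ is the standard normal density. Its logarithmic gradient in $\beta$ is $s$. So $s$ is the exact score of one row, while $\psi$ is the surrogate used by Algorithm 1.

The analysis rests on three lemmas.

- Lemma 2 shows that the response says little about most of the missing entries.
- Lemma 3 shows that the surrogate is close to the score.
- Lemma 4 controls the inverse of $A_n$ for every $n$.

**Lemma 2.** *Let $V=(V_1,\dots,V_d)$, where $V_j$ is a function of $(S,X_S,X_j)$. Suppose that, given $\mathcal F$, each $V_j$ is centered and lies in an interval of length 2. Put $c_k=\operatorname{Cov}(V,\epsilon^k|\mathcal G)$ and $K=\kappa\,(2+\log(1+\zeta))$. Then:*

1. *$\mathbb E\|\langle V\rangle\|^2\le K/2$.*
2. *$\mathbb E\|c_1\|^2\le K/4$ and $\mathbb E\|c_2\|^2\le K/2$.*
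3. *$\mathbb E\|u\langle V\rangle\|^2\le K$ and $\mathbb E\|\langle V\epsilon\rangle\|^2\le 9K/4$.*

*Sketch of proof (Lemma 2).* The information that the observed covariates carry about $y$ is a bounded, increasing function of $S$. Its $d$ expected increments sum to $O(\kappa)$. By the symmetry of mutual information, the $j$-th increment also measures what $y$ reveals about $X_j$. The full proof is in Appendix S1.2.

**Lemma 3.** *For every design, $\mathcal E:=\mathbb E\|\psi-s\|^2\le18(1+\zeta)^3\kappa$.*

For fixed $\zeta$ and $p_m$, this error is $O(\sqrt d)$. By comparison, $\mathbb E\|\psi\|^2=\operatorname{tr}J$ is of order $d$ when the eigenvalues of $H$ are bounded below.

**Lemma 4.** *Let $n\ge1$ and $\alpha_n=\|\mathbb EA_n^{-1}\|$, so that $\alpha_n\le\rho$. Then*
$$\mathbb E\big[A_{n-1}^{-1}JA_{n-1}^{-1}\big]\preccurlyeq\frac{(1+\zeta)^2\alpha_n}n\,I.$$
*If $J$ is invertible, then also*
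$$\alpha_n\le\|\mathbb EA_{n-1}^{-2}\|^{1/2}\le\frac{(1+\zeta)^2}{n\lambda_{\min}(J)}.$$

Lemmas 3 and 4 are proved in Appendices S1.3 and S1.4.

### 4.2 Lower bounds

**Theorem 5 (Lower bound for each design).** *In the setting of Section 2, the following hold for every $n\ge1$.*

1. *If $H\succcurlyeq\mu I$ with $\mu>0$, then*
$$(1-\delta)\,\mathcal R_n\le\mathcal B_n\le\mathcal R_n,\qquad \delta=\frac{36(1+\zeta)^{11}}{p_m^2\mu^3}\cdot\frac\kappa d.$$
2. *With no assumption on $H$,*
$$0\le\mathcal R_n-\mathcal B_n\le9r^2(1+\zeta)^8\Big(1+\frac n{p_md}\Big)\frac\kappa d.$$

The proof is in Appendix S2. Recall that $\kappa/d\le(p_md)^{-1/2}$.

**Remark 2 (Typical observation probabilities).** Suppose that all $p_j$ equal $p$, and fix a design with $H\succcurlyeq\mu I$. On average over $p$, the gap is $O(1/d)$. For $0<p_0<1$,
$$\frac1{1-p_0}\int_{p_0}^1\sup_n\Big(1-\frac{\mathcal B_n}{\mathcal R_n}\Big)\,dp\le\frac{72(1+\zeta)^{11}}{p_0^2\mu^3d}.$$
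This is also proved in Appendix S2.

**Additional comments.**

- By Jensen's inequality, part 1 gives the deterministic bound
$$\mathcal B_n\ge\frac{1-\delta}2\operatorname{tr}\Big[H\Big(nJ+\frac d{r^2}I\Big)^{-1}\Big].$$
- The theorem constrains guarantees for a fixed parameter. If a method has expected excess risk at most $a+b\|\beta^\star\|^2$ for every $\beta^\star$, then $a+br^2\ge\mathcal B_n$. The bound of [1] has this form up to a factor of two.
- In [1], the term in $\|\beta^\star\|^2$ arises from zero imputation and debiasing. Theorem 5 identifies the part of it that no method can remove, namely the extra noise variance $v-\sigma^2$.
- Both parts cover $n$ proportional to $d$. In that regime, part 2 gives a vanishing gap even for singular $H$.
- The comparison is an average over $\beta^\star$, and does not assert optimality at special parameters such as sparse ones. The constants are not optimized, so the bounds are informative only for large $d$.

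### 4.3 What about a smaller gap, or other masks?

Both questions are answered by a variant of Shamir's secret sharing scheme [16].

**The polynomial design.** Let $2\le t<d$, let $q\ge d$ be a power of two, and take distinct $a_1,\dots,a_d\in\mathbb F_q$. Let $\mathcal X$ be a symmetric set of $q$ points in $[-1,-\frac12]\cup[\frac12,1]$, and fix bijections $\phi_j:\mathbb F_q\to\mathcal X$. Draw $\omega\in\{0,1\}$ and $\theta_0,\dots,\theta_{t-1}\in\mathbb F_q$ uniformly and independently. Set
$$Q(x)=\omega x^t+\sum_{k<t}\theta_kx^k,\qquad X_j=\phi_j(Q(a_j)).$$

By polynomial interpolation, any $t$ coordinates are independent and uniform on $\mathcal X$, and any $t+1$ coordinates determine the row. In particular, $H=hI$ with $h\in[\frac14,1]$.

**Theorem 6 (Optimality).** *Fix $p\in(0,1)$ and $\zeta>0$. There are $c>0$ and $d_0$, depending only on $(p,\zeta)$, with the following property. For $d\ge d_0$ and $t=\lfloor pd\rfloor$, the bijections can be chosen so that*
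$$\liminf_{n\to\infty}\Big(1-\frac{\mathcal B_n}{\mathcal R_n}\Big)\ge c\,\mathbb P(|S|=t)$$
*for every exchangeable mask, independent of $(X,\epsilon,\beta^\star)$, such that $\mathbb P(|S|>t)\ge1/3$.*

The proof is in Appendix S3. For independent entries with $p_j=p$, we have $\mathbb P(|S|>t)\to1/2$, and $\mathbb P(|S|=t)$ is of order $d^{-1/2}$. Hence the largest relative gap, over all $n$ and all designs with $H\succcurlyeq I/4$, is **exactly of order $d^{-1/2}$**.

Now let $|S|$ be uniform on $\{t,t+1\}$, with $S$ uniform given its size. The data are still missing completely at random, but the gap is at least $c/2$ for all large $d$. The independence of the entries of the mask therefore cannot simply be dropped from Theorem 5.

### 4.4 On the value of incomplete observations

Define
$$\operatorname{val}=\frac{\sigma^2d}{\operatorname{tr}(HJ^{-1})}.$$

**Corollary 7.** *Under the assumptions of Theorem 5, part 1, the matrix $J$ is invertible and*
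$$(1-\delta)\frac{\sigma^2d}{2\operatorname{val}}\le\liminf_nn\mathcal B_n\le\limsup_nn\mathcal B_n\le\frac{\sigma^2d}{2\operatorname{val}}.$$
*If $\mathbb E[X|X_T]$ is linear in $X_T$ for every set $T$, then $\operatorname{val}\le\frac1d\sum_jp_j$.*

With complete data, $\delta=0$ and $\operatorname{val}=1$. So for large $n$ and $d$, a sample of $n$ incomplete rows is worth $n\cdot\operatorname{val}$ complete rows. At an equal number of observed entries, incomplete rows can have a first-order advantage only through nonlinear dependence between the covariates.

## 5 Examples

We take $p_j=p$ and let $n\to\infty$, then $d\to\infty$.

**Independent signs.** If $X$ is uniform on $\{\pm1\}^d$, then $m$ is the zero-imputed row and $v=\sigma^2+r^2(1-|S|/d)$. Hence $\operatorname{val}\to p/(1+(1-p)\zeta)$.

On this design, the $j$-th coordinate of the debiased gradient of [1] at $\beta^\star$ is
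$$\frac{D_jX_j}p\Big(\sum_{l\ne j}\Big(\frac{D_l}p-1\Big)X_l\beta_l^\star-\epsilon\Big).$$
Its variance is $\sigma^2/p+(1-p)p^{-2}\sum_{l\ne j}\beta_l^{\star2}$. Since $H=I$, these are also the asymptotic variances of the averaged iterates under the decreasing step sizes of Polyak and Juditsky [17]. We obtain the following coefficients of $d/(2n)$.

| | Noise term | Signal term |
|---|---|---|
| Bound (2), with $\gamma^2=d$ | $\sigma^2/p^2$ | $(2+5p)(1-p)\,d\,r^2/p^3$ |
| Asymptotic variance of debiased averaged SGD | $\sigma^2/p$ | $(1-p)r^2/p^2$ |
| Best possible | $\sigma^2/p$ | $(1-p)r^2/p$ |

Here the noise term of debiased SGD cannot be improved, and its signal term can be improved by exactly a factor $p$.

**Recorded interactions.** Split the covariates into independent triples $(\xi,\xi',\xi\xi')$, where $\xi$ and $\xi'$ are independent uniform signs. Again $H=I$. An entry is determined if it is observed or if both of its partners are, which has probability $\pi=p+(1-p)p^2$. Otherwise it is conditionally a uniform sign. Hence $\operatorname{val}\to\pi/(1+(1-\pi)\zeta)$.

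**The polynomial design with $t=4$.** Here $J\succcurlyeq\mathbb P(|S|>4)H/\sigma^2$, so $\operatorname{val}\to1$. Debiased SGD with deterministic step sizes gains nothing from this redundancy. Its output has degree at most two in each row, so its risk is the same as for independent covariates with the same marginals.

For the question raised in [1], where $p=1/2$, these formulas give the following answers.

| Design | Complete rows equivalent to 200 incomplete rows |
|---|---|
| Independent signs | $200/(2+\zeta)$, always below 100 |
| Recorded interactions | $1000/(8+3\zeta)$, above 100 exactly when $\zeta<2/3$ |
| Polynomial design, $t=4$ | $200$ |

## 6 Discussion

In the setting studied here, independent deletion of entries makes the imputation error act like additional Gaussian noise, whatever the dependence between the covariates. In high dimension, the possible gain over debiased SGD is therefore achieved, to first order, by better imputation, reweighting and shrinkage.

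Three questions remain open: the best dependence of the gap on the signal-to-noise ratio, the extension to unbounded covariates, and how much of the gain survives when the conditional means must be learned from the same incomplete sample.

## S1 Proofs of technical lemmas

Throughout the appendices, $\sigma=1$, $\rho d=\zeta$ and $1\le v\le1+\zeta$. The proofs of Lemmas 1 and 4 do not use the independence between the entries of the mask.

### S1.1 Proof of Lemma 1

Substituting $y_i=m_i^T\beta^\star+z_i$ gives
$$\hat\beta_n-\beta^\star=A_n^{-1}\Big(\sum_{i\le n}\psi_i-\rho^{-1}\beta^\star\Big). \tag{3}$$
Condition on the masks and the observed covariates of all rows. Given $\beta^\star$ as well, the variables $z_i$ are independent and centered, since $z=W^T\beta^\star+\epsilon$. After averaging over $\beta^\star$, the second moment of $z_i$ is $v_i$. The bracket in (3) thus has conditional second-moment matrix $A_n$. That of $\hat\beta_n-\beta^\star$ is therefore $A_n^{-1}$. ∎

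### S1.2 Proof of Lemma 2

Let $F$ be an increasing function on the subsets of $\{1,\dots,d\}$, with values in $[0,M]$. The entries of the mask are independent, so $\mathbb EF(S\cup\{j\})=\mathbb E[F(S)D_j/p_j]$. The variable $\sum_j(D_j/p_j-1)$ is centered with variance $\kappa^2$. Therefore
$$\sum_j\mathbb E\big[F(S\cup\{j\})-F(S)\big]=\mathbb E\Big[\Big(F(S)-\frac M2\Big)\sum_j\Big(\frac{D_j}{p_j}-1\Big)\Big]\le\frac{\kappa M}2. \tag{4}$$

Below, $T$ denotes a deterministic set. Since $S$ is independent of the other variables, conditioning on $\mathcal G$ on the event $\{S=T\}$ amounts to conditioning on $(X_T,\beta^\star,y)$.

**Part 1.** Take the conditional mutual information $F(T)=\mathrm I(X_T;y\,|\,\beta^\star)$. We have $\mathbb Ey^2=1+\rho\operatorname{tr}H\le1+\zeta$. The Gaussian maximum entropy bound then gives
$$F(T)\le\mathrm I(X;y\,|\,\beta^\star)\le\tfrac12\log(1+\zeta).$$

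By the chain rule, $F(T\cup\{j\})-F(T)=\mathrm I(X_j;y\,|\,X_T,\beta^\star)$. As $X$ is independent of $\beta^\star$, this is the expected Kullback–Leibler divergence of the law of $X_j$ given $(X_T,\beta^\star,y)$ from its law given $X_T$. The function $V_j$ has mean zero under the latter law, and oscillation at most 2. Pinsker's inequality yields
$$\mathbb E\big[\langle V_j\rangle^2\,\big|\,S=T\big]\le2\big(F(T\cup\{j\})-F(T)\big).$$
By (4),
$$\mathbb E\|\langle V\rangle\|^2\le\frac\kappa2\log(1+\zeta)\le\frac K2. \tag{5}$$

**Part 2.** Let $\xi=\epsilon^k$ and $\xi_T=\mathbb E[\xi|X_T,\beta^\star,y]$. Take $F(T)=\operatorname{Var}\xi_T$, which lies in $[0,\operatorname{Var}\xi]$. By orthogonality of martingale increments,
$$F(T\cup\{j\})-F(T)=\mathbb E\operatorname{Var}\big(\xi_{T\cup\{j\}}\,\big|\,X_T,\beta^\star,y\big).$$
On $\{S=T\}$, the variable $V_j$ is a function of $X_{T\cup\{j\}}$, and its variance given $\mathcal G$ is at most 1. Thus, on this event,
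$$\operatorname{Cov}(V_j,\xi|\mathcal G)^2=\operatorname{Cov}(V_j,\xi_{T\cup\{j\}}|\mathcal G)^2\le\operatorname{Var}(\xi_{T\cup\{j\}}|\mathcal G).$$
Since $\operatorname{Var}\epsilon=1$ and $\operatorname{Var}\epsilon^2=2$, inequality (4) gives
$$\mathbb E\|c_1\|^2\le\frac\kappa2\le\frac K4,\qquad\mathbb E\|c_2\|^2\le\kappa\le\frac K2. \tag{6}$$

**Part 3.** Let $f$ be smooth, with $f$ and $f'$ bounded. Gaussian integration by parts gives
$$\mathbb E[\epsilon^2f(\epsilon)^2]=\mathbb E[f^2+2\epsilon ff']\le\mathbb Ef^2+\tfrac12\mathbb E[\epsilon^2f^2]+2\mathbb Ef'^2.$$
Hence $\mathbb E[\epsilon^2f^2]\le2\mathbb Ef^2+4\mathbb Ef'^2$.

The law of $X$ given $\mathcal G$ is its law given $\mathcal F$, reweighted by $\varphi(y-X^T\beta^\star)$. Differentiating this weight shows that $\partial_y\langle V\rangle=-c_1$. We apply the previous inequality to each coordinate of $\langle V\rangle$, conditionally on $(S,X,\beta^\star)$. Using $u^2\le\langle\epsilon^2\rangle$, (5) and (6),
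$$\mathbb E\|u\langle V\rangle\|^2\le\mathbb E\big[\epsilon^2\|\langle V\rangle\|^2\big]\le\kappa\log(1+\zeta)+2\kappa=K.$$
Finally, $\langle V\epsilon\rangle=u\langle V\rangle+c_1$ has $L^2$ norm at most $\frac32\sqrt K$. ∎

### S1.3 Proof of Lemma 3

We start from the decomposition
$$s-\psi=m\,(u-z/v)+\langle W\epsilon\rangle. \tag{7}$$
Lemma 2 with $V=W$ controls the second term. It remains to show that $u$ is close to $z/v$.

**An identity.** Work conditionally on $\mathcal F$, and write $\mathbb E_{\mathcal F}$ for the conditional expectation. Then $W$, $\beta^\star$ and $\epsilon$ are independent, and $u=u(\beta^\star,z)$ for the smooth function
$$u(\beta,z)=\frac{\mathbb E_W[(z-W^T\beta)\,\varphi(z-W^T\beta)]}{\mathbb E_W[\varphi(z-W^T\beta)]}.$$
Since $W$ is bounded, this function and its first derivatives grow at most polynomially. Recall that $z=W^T\beta^\star+\epsilon$. Integrating by parts in $\epsilon$, and then in $\beta^\star$, gives
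$$\mathbb E_{\mathcal F}[\epsilon u|W]=\mathbb E_{\mathcal F}[\partial_zu|W],$$
$$\mathbb E_{\mathcal F}[W^T\beta^\star u|W]=\rho\,\mathbb E_{\mathcal F}\big[W^T\nabla_\beta u+\|W\|^2\partial_zu\,\big|\,W\big].$$

Put $b=\langle W\rangle$ and $\Delta=1+\rho\|W\|^2-v$, so that $\mathbb E_{\mathcal F}\Delta=0$. We have $\mathbb E_{\mathcal F}[zu]=\mathbb E_{\mathcal F}[z\epsilon]=1$ and $\mathbb E_{\mathcal F}[\epsilon u]=\mathbb E_{\mathcal F}u^2$. Combining the two identities and averaging over $W$,
$$1=v\,\mathbb E_{\mathcal F}u^2+\mathbb E_{\mathcal F}[\Delta\epsilon u]+\rho\,\mathbb E_{\mathcal F}[b^T\nabla_\beta u].$$

Let $\Gamma=\mathbb E_{\mathcal F}(u-z/v)^2$. Since $\mathbb E_{\mathcal F}z^2=v$, we have $\Gamma=\mathbb E_{\mathcal F}u^2-1/v$. Moreover, $\mathbb E_{\mathcal F}[\Delta\epsilon z]=\mathbb E_{\mathcal F}\Delta=0$. It follows that
$$v\Gamma=-\mathbb E_{\mathcal F}\big[\langle\Delta\epsilon\rangle(u-z/v)\big]-\rho\,\mathbb E_{\mathcal F}[b^T\nabla_\beta u].$$
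The first term on the right is at most $\frac12\mathbb E_{\mathcal F}\langle\Delta\epsilon\rangle^2+\frac12\Gamma$, and $v\ge1$. Rearranging and averaging over $\mathcal F$,
$$\mathbb E\Gamma\le\mathbb E\langle\Delta\epsilon\rangle^2-2\rho\,\mathbb E[b^T\nabla_\beta u]. \tag{8}$$

**Bound on the first term of (8).** Write $\Delta=2\rho\sum_jV_j$ with $V_j=\frac12(W_j^2-\mathbb E_{\mathcal F}W_j^2)$. Since $W_j^2\in[0,4]$, Lemma 2 applies to this $V$. Hence
$$\mathbb E\langle\Delta\epsilon\rangle^2\le4\rho^2d\,\mathbb E\|\langle V\epsilon\rangle\|^2\le\frac{9\zeta^2K}d.$$

**Bound on the second term of (8).** Now let $c_k=\operatorname{Cov}(W,\epsilon^k|\mathcal G)$. Differentiating $u$ at fixed $z$ gives
$$\nabla_\beta u=-b+\langle W\epsilon^2\rangle-u\langle W\epsilon\rangle=\big(\langle\epsilon^2\rangle-u^2-1\big)b+c_2-uc_1.$$
Since $\langle\epsilon^2\rangle\ge u^2$,
$$-b^T\nabla_\beta u\le\|b\|^2+\|b\|\|c_2\|+\|ub\|\|c_1\|.$$
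By Lemma 2 with $V=W$ and the Cauchy–Schwarz inequality, each of these three terms has expectation at most $K/2$.

**Conclusion.** Inequality (8) becomes
$$d\,\mathbb E\Gamma\le(9\zeta^2+3\zeta)K\le(3\zeta+\tfrac12)^2K.$$
From (7) and $\|m\|^2\le d$, we get
$$\sqrt{\mathcal E}\le(3\zeta+\tfrac12)\sqrt K+\tfrac32\sqrt K\le3(1+\zeta)\sqrt K.$$
The lemma follows because $K\le2(1+\zeta)\kappa$. ∎

### S1.4 Proof of Lemma 4

Put $x_i=m_i/\sqrt{v_i}$. These vectors are i.i.d., with $\|x_i\|^2\le d$ and $\mathbb E[x_ix_i^T]=J$. The Sherman–Morrison formula gives
$$A_{n-1}^{-1}x_n=(1+x_n^TA_{n-1}^{-1}x_n)\,A_n^{-1}x_n,$$
and the scalar factor is at most $1+\rho d=1+\zeta$. By independence and then exchangeability,
$$\mathbb E[A_{n-1}^{-1}JA_{n-1}^{-1}]\preccurlyeq(1+\zeta)^2\,\mathbb E[A_n^{-1}x_nx_n^TA_n^{-1}]=\frac{(1+\zeta)^2}n\,\mathbb E\big[A_n^{-1}(A_n-\rho^{-1}I)A_n^{-1}\big].$$
The last expectation is at most $\mathbb EA_n^{-1}\preccurlyeq\alpha_nI$. This proves the first claim.

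Let $\nu=\|\mathbb EA_{n-1}^{-2}\|^{1/2}$. Monotonicity and Jensen's inequality give $\alpha_n\le\|\mathbb EA_{n-1}^{-1}\|\le\nu$. The first claim then implies $\lambda_{\min}(J)\,\nu^2\le(1+\zeta)^2\nu/n$, which proves the second. ∎

## S2 Proofs of the lower bounds

### S2.1 Proof of Theorem 5

**Comparison with the posterior mean.** Since $\beta_n^B$ is the conditional expectation of $\beta^\star$ given the data,
$$2(\mathcal R_n-\mathcal B_n)=\mathbb E\|\hat\beta_n-\beta_n^B\|_H^2. \tag{9}$$

The logarithmic gradient of the posterior density at $\beta^\star$ is $\sum_is_i-\rho^{-1}\beta^\star$. This density is a Gaussian density times a bounded function with bounded gradient, so its logarithmic gradient has posterior mean zero. Put $\eta_i=\psi_i-s_i$. Taking the posterior expectation of (3) gives
$$\hat\beta_n-\beta_n^B=\mathbb E\Big[A_n^{-1}\sum_i\eta_i\,\Big|\,\text{data}\Big].$$

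Given $\beta^\star$ and all the masks and observed covariates, the $\eta_i$ are independent and centered. Jensen's inequality and exchangeability therefore give
$$2(\mathcal R_n-\mathcal B_n)\le n\,\mathbb E\|A_n^{-1}\eta_n\|_H^2.$$

With $x_n=m_n/\sqrt{v_n}$, the resolvent identity reads
$$A_n^{-1}\eta_n=A_{n-1}^{-1}\eta_n-(x_n^TA_n^{-1}\eta_n)\,A_{n-1}^{-1}x_n,$$
and $|x_n^TA_n^{-1}\eta_n|\le\rho\sqrt d\,\|\eta_n\|$. The pair $(x_n,\eta_n)$ is independent of $A_{n-1}$. Put $N=\mathbb E[A_{n-1}^{-1}HA_{n-1}^{-1}]$. The two terms on the right then have expected squared $H$-norms at most $\|N\|\mathcal E$ and $\zeta^2\|N\|\mathcal E$. By Minkowski's inequality,
$$2(\mathcal R_n-\mathcal B_n)\le(1+\zeta)^2\,n\|N\|\,\mathcal E. \tag{10}$$

**Comparison of $H$ and $J$.** Let $\hat X_j=D_jX_j/p_j$. The vector $\hat X$ is $\mathcal F$-measurable and satisfies $\mathbb E[\hat X|X]=X$. Moreover,
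$$\mathbb E[(\hat X-X)(\hat X-X)^T]=\operatorname{diag}\Big(\frac{1-p_j}{p_j}H_{jj}\Big)\preccurlyeq\frac{1-p_m}{p_m}I. \tag{11}$$

**Part 1.** We have $\mu\le1$, so (11) gives $\mathbb E[\hat X\hat X^T]\preccurlyeq H/(p_m\mu)$. Also $\mathbb E[m\hat X^T]=\mathbb E[X\hat X^T]=H$. For any vector $a$, the Cauchy–Schwarz inequality yields
$$(a^THa)^2\le\mathbb E(a^Tm)^2\cdot\frac{a^THa}{p_m\mu}.$$
Hence $J\succcurlyeq\lambda H$ with $\lambda=p_m\mu/(1+\zeta)\le1$.

Put $\ell_n=\min\{\rho,1/(n\mu)\}$. Lemma 4 gives
$$n\|N\|\le\frac{(1+\zeta)^2\alpha_n}\lambda\le\frac{(1+\zeta)^4\ell_n}{\lambda^2}.$$
On the other hand, Lemma 1, the operator convexity of the inverse and $J\preccurlyeq H$ give
$$2\mathcal R_n\ge\operatorname{tr}\big[H(nH+\rho^{-1}I)^{-1}\big]\ge\frac{d\mu}{n\mu+\rho^{-1}}\ge\frac{d\mu\ell_n}2.$$
Combining these two bounds with (10),
$$1-\frac{\mathcal B_n}{\mathcal R_n}\le\frac{2(1+\zeta)^8}{p_m^2\mu^3}\cdot\frac{\mathcal E}d. \tag{12}$$
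Lemma 3 completes the proof of part 1.

**Part 2.** The vector $m$ is the best $\mathcal F$-measurable predictor of $X$ in every direction. So (11) gives $\mathbb E[WW^T]\preccurlyeq I/p_m$, and therefore $H\preccurlyeq(1+\zeta)J+I/p_m$. By Lemma 4,
$$n\|N\|\le(1+\zeta)^3\rho+\frac{n\rho^2}{p_m}\le(1+\zeta)^3\,\frac\zeta d\Big(1+\frac n{p_md}\Big).$$
Insert this bound and Lemma 3 into (10). Multiplying by $\sigma^2$ restores the original units and gives part 2. ∎

### S2.2 Proof of Remark 2

Let $F$ be increasing with values in $[0,M]$, and let $\bar F(p)=\mathbb EF(S)$ when all $p_j=p$. The left side of (4) equals $(1-p)\bar F'(p)$, and $\bar F'\ge0$. Its average over $p\in[p_0,1]$ is thus at most $\bar F(1)-\bar F(p_0)\le M$.

So (4) holds with $\kappa$ replaced by 2 for the mask obtained by first drawing $p$ uniformly from $[p_0,1]$. Lemmas 2 and 3 use the law of the mask only through (4). The functions $\psi$ and $s$ do not depend on that law. The average of $\mathcal E$ over $p$ is therefore at most $36(1+\zeta)^3$. Averaging (12) proves the remark. ∎

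### S2.3 Proof of Corollary 7

We showed that $J\succcurlyeq\lambda H$, so $J$ is invertible. By the law of large numbers, $nA_n^{-1}\to J^{-1}$ almost surely. By Lemma 4, this sequence is bounded in $L^2$. Hence
$$2n\mathcal R_n\to\operatorname{tr}(HJ^{-1}), \tag{13}$$
and the first claim follows from Theorem 5.

If $\mathbb E[X|X_T]$ is linear, it equals $H_{\cdot T}H_{TT}^{-1}X_T$. Then $\mathbb E[m^TH^{-1}m|S]=|S|$, so $\operatorname{tr}(H^{-1}J)\le\sum_jp_j$. The second claim follows from $\operatorname{tr}(HJ^{-1})\operatorname{tr}(H^{-1}J)\ge d^2$. ∎

## S3 Proof of Theorem 6

Take $d$ large enough that $t\ge\max\{2,pd/2\}$.

**Choice of the bijections.** Suppose that $|S|=t$. Then $X_S$ is independent of $\omega$, and each value of $\omega$ leaves exactly one compatible polynomial. The two candidates differ by $\prod_{l\in S}(x-a_l)$, which is nonzero at $a_j$ for every $j\notin S$. Given $\mathcal F$, we therefore have $W=\pm w$ with equal probabilities, where $2w$ is the difference of the two candidate rows.

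Choose the $\phi_j$ uniformly at random. Two distinct field elements receive opposite signs with probability at least $1/2$, and in that case $|w_j|\ge1/2$. Some deterministic choice thus satisfies
$$\mathbb E\big[\|w\|^2\,\big|\,|S|=t\big]\ge\frac{d-t}8.$$
This choice works for all exchangeable masks, because $S$ is uniform given its size. Since $\|w\|^2\le d-t$,
$$\mathbb P\Big(\|w\|^2\ge\frac{d-t}{16}\,\Big|\,|S|=t\Big)\ge\frac1{16}. \tag{14}$$

**Lower bound on $\mathcal E$.** Condition on $\mathcal F$, with $|S|=t$, and put $\tau^2=\rho\|w\|^2$. Write $w^T\beta^\star=\tau G$ with $G$ standard normal. Then
$$v=1+\tau^2,\qquad z=\pm\tau G+\epsilon,\qquad u=z-\tau G\tanh(\tau Gz).$$
So $\Gamma=\mathbb E_{\mathcal F}(u-z/v)^2$ is a continuous function of $\tau$ alone. It is positive for $\tau>0$, because $u-z/v$ is unbounded in $z$ for each $G$. Let $\Gamma_*>0$ be its minimum over $\tau^2\in[\zeta(1-p)/16,\zeta]$.

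For $j\in S$, the $j$-th coordinate of $s-\psi$ is $X_j(u-z/v)$, and $X_j^2\ge1/4$. With (14), this gives
$$\mathcal E\ge\frac{t\,\Gamma_*}{64}\,\mathbb P(|S|=t). \tag{15}$$

**Asymptotics of the two estimators.** When $|S|>t$, we have $m=X$, $v=1$ and $\psi=s=X\epsilon$. In particular, $H/3\preccurlyeq J\preccurlyeq H=hI$.

Fix $\beta^\star=\beta$, and let $\mathcal I_\beta=\mathbb E_\beta[ss^T]$ be the Fisher information of one row. Jensen's inequality gives $\mathcal I_\beta\preccurlyeq H$. The matrix $\mathcal I_\beta$ is invertible, because $\mathbb E_\beta[\psi s^T]=\mathbb E_\beta[\psi\epsilon X^T]=J$ is invertible.

We use the Bernstein–von Mises theorem for posterior means [18, Theorems 10.1 and 10.8, and the proof of the latter]. It assumes that:

- the i.i.d. model is differentiable in quadratic mean at $\beta$, with invertible Fisher information;
- there are uniformly consistent tests of $\beta$ against the complement of each of its neighborhoods;
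- the prior has a continuous positive density and a finite second moment.

Its conclusion is that
$$\sqrt n(\beta_n^B-\beta)=\mathcal I_\beta^{-1}n^{-1/2}\sum_is_i+o_P(1).$$

Here the likelihood is positive and smooth, and $\mathcal I_\beta$ is continuous by dominated convergence. This gives differentiability in quadratic mean [18, Lemma 7.6]. For the tests, consider the sample mean of the observable vector $\mathbf 1\{|S|>t\}Xy/(h\,\mathbb P(|S|>t))$. Under any parameter $\beta'$, it is unbiased with variance $O((1+\|\beta'\|^2)/n)$. Chebyshev's inequality then provides the tests.

By (3), we also have $\sqrt n(\hat\beta_n-\beta)=J^{-1}n^{-1/2}\sum_i\psi_i+o_P(1)$. Put
$$g_\beta=\mathbb E_\beta\|J^{-1}\psi-\mathcal I_\beta^{-1}s\|^2.$$
Apply the central limit theorem and Fatou's lemma to (9), first at fixed $\beta$ and then over the prior. This gives
$$\liminf_n2n(\mathcal R_n-\mathcal B_n)\ge h\,\mathbb Eg_{\beta^\star}. \tag{16}$$

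**Conclusion.** Let $L=J^{-1}-\mathcal I_\beta^{-1}$. Restricting the expectation that defines $g_\beta$ to the event $\{|S|>t\}$ shows that $g_\beta\ge\frac h3\|L\|_F^2$. Hence
$$\mathbb E_\beta\|Ls\|^2\le h\|L\|_F^2\le3g_\beta.$$
We have $J^{-1}(\psi-s)=(J^{-1}\psi-\mathcal I_\beta^{-1}s)-Ls$ and $J\preccurlyeq hI$. Therefore $\mathbb E_\beta\|\psi-s\|^2\le8h^2g_\beta$. Since $h\le1$, the right side of (16) is at least $\mathcal E/8$.

The limit (13) uses only Lemmas 1 and 4 and the invertibility of $J$. It gives $2n\mathcal R_n\to\operatorname{tr}(HJ^{-1})\le3d$. Combining this with (15) and (16),
$$\liminf_n\Big(1-\frac{\mathcal B_n}{\mathcal R_n}\Big)\ge\frac{\mathcal E}{24d}\ge\frac{p\,\Gamma_*}{3072}\,\mathbb P(|S|=t).\qquad∎$$
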